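# On super efficiency and Baire category in complete barrelled (DF)-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of super efficient points is studied without compactness or convexity. Let $Y$ be a complete barrelled (DF)-space, for example a complete (LB)-space, ordered by a nonzero cone with a bounded base. It is proved that every nonempty closed bounded subset of $Y$ has a super efficient point if and only if every closed bounded subset of $Y$ is a Baire space. The same condition is equivalent to a form of Ekeland's principle on closed bounded sets, with a continuous seminorm as the perturbation. It implies the Bishop–Phelps theorem for closed bounded convex sets. Finally, the existence problem is decided for weighted inductive limits of $L_p$-spaces with $1\le p<\infty$ and for co-echelon sequence spaces of order $\infty$.

## 1. Introduction

Super efficiency was introduced by Borwein and Zhuang [1] in normed spaces and carried over to locally convex spaces by Zheng [2, 3]. For an ordering cone with a bounded base, Xu and Zhu [4] described the super efficient solutions of nearly subconvexlike set-valued problems by Kuhn-Tucker and Lagrange conditions, under a Slater condition. Their theorems do not say whether such solutions exist.

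In a Banach space, Ekeland's principle [5] gives a super efficient point of every nonempty closed bounded set. In locally convex spaces, the existence results known to us rest on some form of compactness. The locally convex versions of Ekeland's principle (see Hamel [6]) perturb by the gauge of a bounded set or by a whole family of seminorms, whereas super efficiency calls for one continuous seminorm. The difficulty is real. Bishop and Phelps [7] asked whether their support theorem extends to complete locally convex spaces. Klee [8] gave an unbounded counterexample, and Peck [9] gave a bounded one in a Fréchet space. Peck's set has no super efficient point for any nonzero cone.

We solve the existence problem for closed bounded sets in complete barrelled (DF)-spaces. This class contains all complete countable inductive limits of Banach spaces. The answer does not depend on the cone, as long as it is nonzero and has a bounded base: *super efficient points exist for all nonempty closed bounded sets exactly when all closed bounded sets are Baire spaces* (Corollary 3.1).

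Section 2 introduces a property of trees which links the two sides. In Section 3 we prove that it is necessary and sufficient. Section 4 gives support points and Kuhn-Tucker points. In Section 5 the criterion is applied to weighted spaces, and it is seen to cover spaces whose bounded sets are neither all metrisable nor all relatively weakly compact. If only convex sets are considered, the criterion remains sufficient, but we prove its necessity only for co-echelon spaces of order $\infty$.

The successive perturbations in Section 3 follow the scheme of Borwein and Preiss [10]. The tree property is suggested by Debs's treatment of hereditarily Baire spaces through games [11] and by the trees of Dutta and Fonf [12]. Our step is to run the perturbation scheme along all branches of a tree at once, and to do this twice: first for one bounded set, and then along a fundamental sequence of bounded sets.

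## 2. Basic concepts and preliminary results

All spaces are real. The letter $Y$ denotes a Hausdorff locally convex space with dual $Y^*$. A *disc* is an absolutely convex set, and a *neighbourhood* is a neighbourhood of $0$ unless a point is named. We write $\operatorname{cone}M=\bigcup_{\lambda\ge0}\lambda M$. A *base* of a cone $C$ is a nonempty convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. A cone with a base is thus convex and nonzero.

**Definition 2.1.** (See [2].) A point $y\in M$ is *super efficient*, written $y\in SE(M,C)$, if for every neighbourhood $V$ there is a neighbourhood $U$ with
$$\operatorname{cl}\operatorname{cone}(M-y)\cap(U-C)\subset V.$$

The set $M$ is *$C$-bounded* if for every neighbourhood $U$ there is $\lambda>0$ with $M\subset\lambda U+C$.

**Definition 2.2.** (See [13].) The space $Y$ is a *(DF)-space* if it has a fundamental sequence of bounded sets, and every intersection of countably many closed disc neighbourhoods which absorbs all bounded sets is a neighbourhood. An *(LB)-space* is a Hausdorff inductive limit of an increasing sequence of Banach spaces, called its steps. The space $Y$ is *locally complete* if the gauge of every closed bounded disc is a complete norm on its span.

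Complete spaces are locally complete. We use local completeness as follows. If $E$ is a closed bounded disc, $\varepsilon_n\to0$, and $y_m-y_n\in\varepsilon_nE$ for $m\ge n$, then $(y_n)$ has a limit $y$, and $y-y_n\in\varepsilon_nE$.

**Lemma 2.1.** (See [13, Chapters 7 and 8].) *An (LB)-space is a barrelled (DF)-space, and each of its bounded sets lies in the closure of a bounded subset of a step. If the space is complete, each bounded set is a bounded subset of a step.*

The next lemma is due to Cascales, Kąkol and Saxon [14]. We include the short proof.

**Lemma 2.2.** *If $Y$ is a barrelled (DF)-space and $y\in\operatorname{cl}S$, then $y$ is in the closure of a countable subset of $S$.*

**Proof.** We may take $y=0$. Let $(E_m)_{m\ge1}$ be a fundamental sequence of bounded discs. For positive rationals $\varepsilon_m$ put
$$Q_n=\operatorname{cl}(\varepsilon_1E_1+\dots+\varepsilon_nE_n),\qquad U=\bigcup_nQ_n.$$
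Every closed disc neighbourhood contains such a set $U$.

Each $U$ is itself a neighbourhood. Indeed, if $x\notin2U$, choose $f_n\in Y^*$ with $|f_n|\le1$ on $Q_n$ and $f_n(x)>2$. The sequence $(f_n)$ is pointwise bounded, hence equicontinuous. A weak* cluster point $f$ satisfies $|f|\le1$ on $U$ and $f(x)\ge2$. Thus $2U$ contains the barrel $\operatorname{cl}U$.

There are only countably many sets $Q_n$ altogether. Choose a point of $S$ in each one that meets $S$. These points form the required subset. ∎

**Lemma 2.3.** *Let $(S_n)$ be a decreasing sequence of closed sets, let $E$ be bounded, and let $\varepsilon_n\to0$. If $y\in\operatorname{cl}(S_n+\varepsilon_nE)$ for all $n$, then $y\in\bigcap_nS_n$.*

**Proof.** Fix $m$ and a neighbourhood $U$. Taking $n$ large gives $y\in S_m+U+U$. ∎

A *tree* $\mathcal T$ is a set of finite sequences of arbitrary objects which contains the empty sequence and is closed under initial segments. We write $s\succeq t$ if $s$ extends $t$, and $s\succ t$ if it does so properly. An extension by one term is a *successor*. A *branch* is an infinite sequence $b$ all of whose initial segments $b|n$ belong to $\mathcal T$.

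**Definition 2.3.** A family $(z_t)_{t\in\mathcal T}$ in $Y$ is a *null tree* if
$$z_t\in\operatorname{cl}\{z_s:s\text{ is a successor of }t\}\qquad(t\in\mathcal T).$$
The *limit set* of a branch $b$ is
$$L(b)=\bigcap_n\operatorname{cl}\{z_s:s\succeq b|n\}.$$
The space $Y$ has the *branch property* if every bounded null tree has a branch with a nonempty limit set.

**Lemma 2.4.** *If $Y$ has the branch property, then every closed bounded set $M\subset Y$ is a Baire space.*

**Proof.** Let $G_1,G_2,\dots$ be dense open subsets of $M$, and let $V$ be a nonempty open subset of $M$. Put $V_\emptyset=V$ and choose $z_\emptyset\in V$. Give a node $t$ of length $n$ one successor $s$ for each point $z_s\in V_t\cap G_{n+1}$, and choose a relatively open set $V_s$ with
$$z_s\in V_s\subset\operatorname{cl}V_s\subset V_t\cap G_{n+1}.$$
This is a bounded null tree, and all its limit sets lie in $V\cap\bigcap_nG_n$. ∎

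## 3. Existence conditions for super efficient points

We begin with necessity.

**Theorem 3.1.** *Suppose $Y$ is a complete barrelled (DF)-space without the branch property, and $0\ne c\in Y$. Then there is a nonempty closed bounded set $M$, meagre in itself, such that*
$$-c\in\operatorname{cl}\operatorname{cone}(M-y)\qquad\text{for every }y\in M. \tag{1}$$

**Proof.** Take a bounded null tree $(z_t)$ all of whose limit sets are empty. By Lemma 2.2 we may pass to a countable null subtree. Its limit sets are still empty.

Firstly, we normalise the tree. Choose $\ell\in Y^*$ with $\ell(c)=1$, and put $Py=y-\ell(y)c$. Then $(Pz_t)$ is a bounded null tree. Suppose $w$ belongs to its limit set along a branch $b$. Put $Z_n=\operatorname{cl}\{z_s:s\succeq b|n\}$ and $R=\sup_t|\ell(z_t)|$. The set $Z_n+[-R,R]c$ is closed, so it contains $w$. Hence the sets $\{\lambda\in[-R,R]:w+\lambda c\in Z_n\}$ are nonempty, compact and decreasing. This contradicts $L(b)=\emptyset$. We may therefore assume that $\ell(z_t)=0$ for all $t$.

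The closure of the tree is not compact, since its limit sets are empty. By completeness the tree is not precompact. So there are a continuous seminorm $p$ and points $h_1,h_2,\dots$ of the tree with
$$p(h_i-h_j)\ge10\qquad(i\ne j). \tag{2}$$
Replacing $p$ by $p\circ P$, we have $p(c)=0$. Fix $\theta\in(0,1/4]$ with $2\theta p(h_i)\le1$ for all $i$. Fix also a closed bounded disc $E$ containing $c$ and all the $h_i$.

Secondly, we construct $M$ from another countable tree. Each of its nodes $\sigma$ carries a node $t_\sigma$ of the first tree, an open set $O_\sigma\ni z_{t_\sigma}$, an integer $k_\sigma$ and a vector $v_\sigma$. At the root these are $\emptyset$, $Y$, $0$ and $0$. Put
$$N_\sigma=\{s\succ t_\sigma:z_s\in O_\sigma\},\qquad K_\sigma=\operatorname{cl}\{z_s:s\in N_\sigma\}.$$
Since the first tree is null and $O_\sigma$ is open, $z_{t_\sigma}\in K_\sigma$.

The node $\sigma$ has one successor $\tau$ for each pair $(k,s)$ with $k>k_\sigma$ and $s\in N_\sigma$. Its data are
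$$t_\tau=s,\qquad k_\tau=k,\qquad O_\tau=O_\sigma\cap\{y:p(y-z_s)<\theta^k\},$$
$$v_\tau=v_\sigma+\theta^kh_{i(\tau)}-2^{-k}c.$$
For fixed $\sigma$ and $k$, we choose the indices $i(\tau)$ so that the points $z_s+\theta^kh_{i(\tau)}$, $s\in N_\sigma$, have mutual $p$-distances at least $5\theta^k$. This can be done along an enumeration of $N_\sigma$, because by (2) each earlier point excludes at most one index.

Define
$$M_\sigma=\bigcup_{\rho\succeq\sigma}(K_\rho+v_\rho),\qquad M=M_\emptyset.$$
Let $\tau$ be the successor of $\sigma$ given by $(k,s)$, and let $\rho\succeq\tau$. Then $K_\rho\subset K_\tau\subset K_\sigma$, and summing geometric series gives
$$v_\rho-v_\sigma\in2^{2-k}E,\qquad p(v_\rho-v_\tau)\le\theta^k. \tag{3}$$
Consequently $M$ is bounded, and
$$M_\tau\subset K_\sigma+v_\sigma+2^{2-k}E. \tag{4}$$
Moreover $M_\tau$ lies within $p$-distance $2\theta^k$ of $z_s+v_\tau$. Thus, for fixed $\sigma$ and $k$, the sets $M_\tau$ have mutual $p$-distances at least $\theta^k$.

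Thirdly, we show that $M$ is closed. Suppose $y\in\operatorname{cl}M\setminus M$, and let $\sigma$ be a node with $y\in\operatorname{cl}M_\sigma$. The point $y$ is outside the closed set $K_\sigma+v_\sigma$. By (4) there is $k_0$ such that $y$ is outside the closure of the union of the sets $M_\tau$, taken over the successors $\tau$ with $k_\tau>k_0$. The remaining sets $M_\tau$ form finitely many separated families. Hence $y\in\operatorname{cl}M_\tau$ for some successor $\tau$.

Starting at the root, we obtain successive nodes $\sigma_0,\sigma_1,\dots$ with $y\in\operatorname{cl}M_{\sigma_n}$ and $k_{\sigma_n}\ge n$. By (3), $v_{\sigma_n}$ converges to some $v$, and $v-v_{\sigma_n}\in2^{1-n}E$. By (4),
$$y-v\in\operatorname{cl}(K_{\sigma_n}+2^{2-n}E)\qquad\text{for all }n.$$
Lemma 2.3 gives $y-v\in\bigcap_nK_{\sigma_n}$. The nodes $t_{\sigma_n}$ increase strictly, so they determine a branch $b$ of the first tree, and $\bigcap_nK_{\sigma_n}\subset L(b)=\emptyset$. This contradiction shows that $M$ is closed.

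Finally, let $y=a+v_\sigma$ with $a\in K_\sigma$, and let $U$ be a disc neighbourhood. Choose $k>k_\sigma$ with $2^{-k}E\subset U$, and then $s\in N_\sigma$ with $z_s-a\in2^{-k}U$. For the corresponding successor $\tau$, the point $y'=z_s+v_\tau$ belongs to $M$, and
$$2^k(y'-y)+c=2^k(z_s-a)+(2\theta)^kh_{i(\tau)}\in2U.$$
This proves (1), and it also gives $y'-y\in2U$. Now $\ell(y')=\ell(v_\sigma)-2^{-k}$, while $\ell=\ell(v_\sigma)$ on $K_\sigma+v_\sigma$. So $y'\notin K_\sigma+v_\sigma$. Each of the countably many closed sets $K_\sigma+v_\sigma$ is therefore nowhere dense in $M$. ∎

For sufficiency we need an intermediate notion. Let $\psi:M\to\mathbb R$, and let $E$ be a closed bounded disc. Call $x\in M$ *$E$-stable for $\psi$* if for every $\delta>0$ there is a continuous seminorm $q$, with $q\le1$ on $E$, such that
$$\psi(x)\le\psi(y)+q(y-x)+\delta\qquad(y\in M).$$
The point $x$ is the same for all $\delta$. This is what will produce a null tree in Theorem 3.2.

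**Lemma 3.1.** *Suppose $Y$ is locally complete and has the branch property. Let $M$ be closed and bounded, and let $\psi:M\to\mathbb R$ be lower semicontinuous and bounded below. Let $E$ be a closed bounded disc and $W$ a disc neighbourhood. If $x_0\in M$ and $\psi(x_0)<\inf_M\psi+\eta$, then there is an $E$-stable point $x$ for $\psi$ with*
$$\psi(x)\le\psi(x_0),\qquad x-x_0\in2\eta(E+W).$$

**Proof.** Use the tree of finite sequences of disc neighbourhoods contained in $W$. For such a neighbourhood $U$, let $q_U$ be the gauge of $E+U$. It is a continuous seminorm, and $q_U\le1$ on $E$.

We attach to each node $t$ of length $n$ a function $\psi_t$, a point $x_t\in M$ and a vector $w_t$, with
$$\psi_t(x_t)<\inf_M\psi_t+4^{-n}\eta. \tag{5}$$
At the root take $\psi$, $x_0$ and $0$. If $s$ is obtained by appending $U$ to $t$, put
$$\psi_s=\psi_t+2^{-n-1}q_U(\,\cdot-x_t).$$
Choose $x_s$ satisfying (5) for $s$ and also $\psi_s(x_s)\le\psi_s(x_t)=\psi_t(x_t)$. Then
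$$2^{-n-1}q_U(x_s-x_t)\le\psi_t(x_t)-\psi_t(x_s)<4^{-n}\eta,$$
so $x_s-x_t\in2^{1-n}\eta(E+U)$. We can therefore choose $w_s$ with
$$w_s-w_t\in2^{1-n}\eta E,\qquad (x_s-w_s)-(x_t-w_t)\in2^{1-n}\eta U. \tag{6}$$

Put $z_t=x_t-w_t$. By (6), $(z_t)$ is a null tree contained in the bounded set $M+4\eta E$. Choose a branch $b$ and a point $z\in L(b)$. By (6), $w_s-w_{b|n}\in2^{2-n}\eta E$ whenever $s\succeq b|n$. Hence $w_{b|n}$ converges to some $w$, and $w-w_s\in2^{3-n}\eta E$ for all such $s$. Put $x=z+w$.

The sets $S_t=\{y\in M:\psi_t(y)\le\psi_t(x_t)\}$ are closed. For $s\succeq t$ we have $\psi_s\ge\psi_t$ and $\psi_s(x_s)\le\psi_t(x_t)$, so
$$x_s\in S_s\subset S_t. \tag{7}$$
Since $z_s+w=x_s+(w-w_s)$, it follows that $x\in\operatorname{cl}(S_{b|n}+2^{3-n}\eta E)$ for all $n$. By Lemma 2.3, $x\in S_{b|n}$ for all $n$.

Write $b=(U_0,U_1,\dots)$. From $x\in S_{b|1}$ we get $\psi(x)+\frac12q_{U_0}(x-x_0)\le\psi(x_0)$. Thus $\psi(x)\le\psi(x_0)$ and $x-x_0\in2\eta(E+W)$. From $x\in S_{b|n}$, (5) and the triangle inequality,
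$$\psi(x)\le\psi(y)+\sum_{j<n}2^{-j-1}q_{U_j}(y-x)+4^{-n}\eta\qquad(y\in M).$$
The finite sum is a continuous seminorm which is at most $1$ on $E$. Hence $x$ is $E$-stable. ∎

**Theorem 3.2.** *Suppose $Y$ is a locally complete (DF)-space with the branch property. Then the following principle holds.*

**(VP)** *Let $M$ be closed and bounded, let $\varphi:M\to\mathbb R$ be lower semicontinuous and bounded below, let $x_0\in M$, and let $H\subset Y$ be bounded. There are $\bar x\in M$ and a continuous seminorm $p$, with $p\le1$ on $H$, such that $\varphi(\bar x)\le\varphi(x_0)$ and*
$$\varphi(\bar x)\le\varphi(y)+p(y-\bar x)\qquad(y\in M). \tag{8}$$

**Proof.** Choose an increasing fundamental sequence $(H_n)_{n\ge0}$ of closed bounded discs with $H\subset H_0$. Put $E_n=2^{n+1}H_n$.

Use the tree of all finite sequences of disc neighbourhoods. To each node $t$ of length $n$ we attach a function $\varphi_t$ and a point $x_t$ which is $E_n$-stable for it. Put $\varphi_\emptyset=\varphi$. Lemma 3.1, with $\eta$ large, gives an $E_0$-stable point $x_\emptyset$ with $\varphi(x_\emptyset)\le\varphi(x_0)$.

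Let $s$ be obtained by appending $W$ to a node $t$ of length $n$. Choose $\eta\in(0,2^{-n-2}]$ with $4\eta E_{n+1}\subset W$. Then $2\eta(E_{n+1}+W)\subset W$. Since $x_t$ is $E_n$-stable, there is a continuous seminorm $q_s$, with $q_s\le1$ on $E_n$, such that
$$\varphi_s=\varphi_t+q_s(\,\cdot-x_t)\quad\text{satisfies}\quad\varphi_s(x_t)<\inf_M\varphi_s+\eta.$$
Lemma 3.1 gives an $E_{n+1}$-stable point $x_s$ for $\varphi_s$ with
$$x_s-x_t\in W,\qquad\varphi_s(x_s)\le\varphi_t(x_t)<\inf_M\varphi_s+2^{-n-2}. \tag{9}$$

Thus $(x_t)$ is a null tree in $M$. Choose a branch $b$ and a point $\bar x\in L(b)$. As in (7), the closed set $\{y\in M:\varphi_t(y)\le\varphi_t(x_t)\}$ contains $x_s$ for all $s\succeq t$. Therefore
$$\varphi_{b|n}(\bar x)\le\varphi_{b|n}(x_{b|n})\qquad(n\ge0). \tag{10}$$
In particular $\varphi(\bar x)\le\varphi(x_0)$.

Put $p=\sum_{n\ge0}q_{b|(n+1)}$. The term with index $n$ is at most $2^{-n-1}$ on $H_n$. So $p$ is a seminorm which is bounded on every bounded set, and $p\le1$ on $H$. Its unit ball is the intersection of the closed unit balls of the partial sums, and it absorbs all bounded sets. Since $Y$ is a (DF)-space, $p$ is continuous.

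By (9), (10) and the triangle inequality,
$$\varphi(\bar x)\le\varphi(y)+p(y-\bar x)+2^{-n-1}\qquad(y\in M,\ n\ge1).$$
Letting $n\to\infty$ gives (8). ∎

**Theorem 3.3.** *Suppose (VP) holds in $Y$ and $C$ has a bounded base $B$. Then every closed $C$-bounded set $M$ satisfies*
$$M\subset\operatorname{cl}\bigl(SE(M,C)+C\bigr). \tag{11}$$

**Proof.** Choose $f\in Y^*$ with $f\ge1$ on $B$. Fix $y\in M$ and put $M'=\{x\in M:f(x)\le f(y)\}$.

The closed set $M'$ is bounded. To see this, take a disc neighbourhood $U$ on which $|f|\le1$, and $\lambda>0$ with $M\subset\lambda U+C$. If $\lambda u+\mu b\in M'$ with $u\in U$, $\mu\ge0$ and $b\in B$, then $\mu\le f(y)+\lambda$. Since $B$ is bounded, $U$ absorbs $M'$.

Let $r$ be a continuous seminorm. Choose $\kappa>f(y)-\inf_{M'}f$, and define
$$d(x)=\inf_{c\in C}r(x+c-y),\qquad\varphi=f+\kappa d.$$
Apply (VP) on $M'$ with $x_0=y$ and $H=2B$. The resulting point satisfies $\varphi(\bar x)\le f(y)$, so $d(\bar x)<1$. Inequality (8) holds on all of $M$, because $\varphi>f(y)$ on $M\setminus M'$. As $r$ is arbitrary, it remains to prove that $\bar x\in SE(M,C)$.

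Let $w=\alpha(x-\bar x)$ with $\alpha>0$ and $x\in M$. Suppose $w=u-\mu b$ with $u\in Y$, $\mu\ge0$ and $b\in B$. Subtracting an element of $C$ does not increase $d$, so $d(x)\le d(\bar x)+r(u)/\alpha$. Using (8) and $p(b)\le1/2$, we get
$$0\le\alpha\bigl(\varphi(x)-\varphi(\bar x)\bigr)+p(w)\le f(u)-\mu+\kappa r(u)+p(u)+\mu/2.$$
Thus $\mu\le q(u)$, where $q=2(|f|+\kappa r+p)$ is a continuous seminorm. For any continuous seminorm $r'$ it follows that
$$r'(w)\le r'(u)+q(u)\sup_Br'.$$
Let $U$ be the open neighbourhood of those $u$ for which the right side is less than $1$. Then $r'\le1$ on $\operatorname{cone}(M-\bar x)\cap(U-C)$. Since $U-C$ is open, the same holds with the closure of the cone. ∎

These theorems combine to give the main result.

**Corollary 3.1.** *Suppose $Y$ is a complete barrelled (DF)-space and $C\subset Y$ is a cone with a bounded base. The following are equivalent.*

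1. *Every closed bounded subset of $Y$ is a Baire space.*
2. *$Y$ has the branch property.*
3. *(VP) holds in $Y$.*
4. *Every closed $C$-bounded set satisfies (11).*
5. *Every nonempty closed bounded set has a super efficient point.*
6. *Every nonempty closed bounded set $M$ has a point $y$ with $\operatorname{cl}\operatorname{cone}(M-y)\cap(-C)=\{0\}$.*

**Proof.** Statement 2 implies 1 by Lemma 2.4. Theorems 3.2 and 3.3 give $2\Rightarrow3\Rightarrow4$, and $4\Rightarrow5\Rightarrow6$ follows from the definitions. If 2 fails, Theorem 3.1 with $c\in C\setminus\{0\}$ shows that both 1 and 6 fail. ∎

**Remark 3.1.** The (DF) hypothesis cannot be omitted. All closed subsets of a Fréchet space are Baire spaces, and yet Peck's set [9] violates statement 6.

**Remark 3.2.** Nor can barrelledness be omitted. Let $\Gamma$ be uncountable, and give $Y=c_0(\Gamma)$ the seminorms $|y|_S=\sup_S|y|$, where $S\subset\Gamma$ is countable. This space is complete, and its bounded sets are the norm bounded sets. It is a (DF)-space, since any countable family of neighbourhoods has a common subset $\{y:|y|_S=0\}$, and a disc containing this subspace and a norm ball is a neighbourhood.

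The indicators of finite sets form a closed bounded set. It is the union of the closed nowhere dense subsets on which the support has at most $n$ points. So statement 1 fails.

Nevertheless (VP) holds. Extend $\varphi$ by $+\infty$ outside $M$, and take $\varepsilon>0$ with $\varepsilon\|\cdot\|\le1$ on $H$. Ekeland's principle in the supremum norm gives $\bar x$ with $\varphi(\bar x)\le\varphi(x_0)$ and $\varphi(\bar x)\le\varphi+\varepsilon\|\cdot-\bar x\|$.

For each finitely supported rational vector $z$ and all rationals $\rho>0$ and $\alpha$, fix a countable set $S(z,\rho,\alpha)$ such that $\varphi>\alpha$ on $\{y:|y-z|_{S(z,\rho,\alpha)}<\rho\}$, whenever such a set exists. Countably many enlargements give a countable set $S\supset\operatorname{supp}\bar x$ which contains these sets for all $z$ supported in $S$.

Suppose $\varphi(1_Sy)>\alpha$. By lower semicontinuity, $S(z,\rho,\alpha)$ is defined for some $\rho$ and some $z$ supported in $S$ with $\|z-1_Sy\|<\rho$. Hence $\varphi(y)>\alpha$. So $\varphi(1_Sy)\le\varphi(y)$ for all $y$, and (8) holds with $p=\varepsilon|\cdot|_S$.

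## 4. Support points and Kuhn-Tucker conditions

A *support point* of a convex set is a point at which a nonzero continuous linear functional attains its infimum over the set.

**Theorem 4.1.** *Suppose (VP) holds in $Y$; for instance, suppose $Y$ is a complete barrelled (DF)-space whose closed bounded sets are Baire spaces. Let $M$ be nonempty, closed, bounded and convex. Then the functionals attaining their infimum on $M$ are dense in the strong dual of $Y$, and the support points of $M$ are dense in its boundary.*

**Proof.** We use the usual separation argument. Suppose $f\in Y^*$, $q$ is a continuous seminorm, $\bar x\in M$, and $(f+q)(x-\bar x)\ge0$ for all $x\in M$. Separate the convex set $\{(x-\bar x,f(x-\bar x)):x\in M\}$ from the open convex cone $\{(w,\alpha):\alpha<-q(w)\}$. This gives $g\in Y^*$ with $|g|\le q$ such that $f+g$ attains its infimum on $M$ at $\bar x$.

For the first assertion, apply (VP) to $\varphi=f$ and take $q=p$. Then $|g|\le1$ on the prescribed bounded set $H$.

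For the second, let $y$ be a boundary point and $r$ a continuous seminorm. Choose $z\notin M$ with $r(y-z)\le1/4$, and $f\in Y^*$ with $f(z)<\inf_Mf$ and $f(y-z)=1$. Apply (VP) to $\varphi=f+r(\cdot-y)$, with $x_0=y$ and $H=\{4(y-z)\}$. Then $r(\bar x-y)\le f(y)-f(\bar x)<1$. The separation argument applies with $q=r+p$, and $f+g\ne0$ because $(f+g)(y-z)\ge1/2$. ∎

Now consider the problem of [4]. Let $X$ be a topological vector space and $Z$ a locally convex space. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones, and let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. The problem is to minimise $F$ on
$$A=\{x\in X:G(x)\cap(-D)\ne\emptyset\}.$$
Suppose $C$ has a bounded base $B$. Call $y_0\in F(A)$ a *Kuhn-Tucker value* if there are $s^*\in Y^*$ and $k^*\in Z^*$, with $\inf_Bs^*>0$ and $k^*\ge0$ on $D$, such that
$$s^*(y_0)=\inf\{s^*(y)+k^*(z):x\in X,\ y\in F(x),\ z\in G(x)\}.$$

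By [4, Theorem 3.1], a point $y_0\in SE(F(A),C)$ is a Kuhn-Tucker value under two conditions. The first is the Slater condition that $G(x)$ meets $-\operatorname{int}D$ for some $x$. The second is near subconvexlikeness, that is, convexity of
$$\operatorname{cl}\operatorname{cone}\Bigl(\bigcup_{x\in X}\bigl((F(x)-y_0)\times G(x)\bigr)+C\times D\Bigr). \tag{12}$$
Together with Corollary 3.1, this gives the following.

**Corollary 4.1.** *Suppose $Y$ is a complete barrelled (DF)-space whose closed bounded sets are Baire spaces, $C$ has a bounded base, and $F(A)$ is nonempty, closed and $C$-bounded. Then the problem has a super efficient solution. If also the Slater condition holds and (12) is convex for every $y_0\in SE(F(A),C)$, then the set $\mathcal K$ of Kuhn-Tucker values satisfies $F(A)\subset\operatorname{cl}(\mathcal K+C)$.*

## 5. Existence conditions in weighted spaces

Call a bounded set $H$ *fragmented* if there is a closed bounded disc $E$ with the following property: for each $\varepsilon>0$, every nonempty $S\subset H$ has a nonempty relatively open subset $S'$ with $S'-S'\subset\varepsilon E$.

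**Lemma 5.1.** *The space $Y$ has the branch property in each of the following cases:*

(a) *$Y$ is complete and its bounded sets are metrisable;*

(b) *$Y$ is locally complete and its bounded sets are fragmented.*

**Proof.** Let $(z_t)$ be a bounded null tree.

(a) Take a bounded disc $E$ containing all differences $z_s-z_t$. Choose disc neighbourhoods $U_n$ with $U_{n+1}+U_{n+1}\subset U_n$ whose traces form a base at $0$ in $E$. Choose a branch with $z_{b|(n+1)}-z_{b|n}\in U_{n+1}$. Then $z_{b|m}-z_{b|n}\in U_n\cap E$ for $m\ge n$. So $(z_{b|n})$ is a Cauchy sequence, and its limit lies in $L(b)$.

(b) Let $E$ be the disc associated with the set of points of the tree. Start with $t_0=\emptyset$ and $O_0=Y$. Given an open set $O_n\ni z_{t_n}$, the set $S_n=\{z_s:s\succ t_n\}\cap O_n$ is nonempty. Choose an open set $O_{n+1}\subset O_n$ such that $S_n\cap O_{n+1}$ is nonempty and has all its differences in $2^{-n}E$. Then choose $t_{n+1}\succ t_n$ with $z_{t_{n+1}}\in O_{n+1}$. For $m>n$ we have $z_{t_m}\in S_n\cap O_{n+1}$. So $(z_{t_n})$ converges, and its limit lies in the limit set of the branch determined by $(t_n)$. ∎

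**Corollary 5.1.** *A complete (LB)-space with separable steps satisfies the statements of Corollary 3.1 if and only if its bounded sets are fragmented.*

**Proof.** Sufficiency is Lemma 5.1(b). Conversely, suppose statement 1 holds. A closed bounded set $H$ lies in a step. Let $E$ be the closure in $Y$ of the unit ball of that step. For nonempty $S\subset H$, countably many translates of $(\varepsilon/2)E$ cover the Baire space $\operatorname{cl}S$. One of them contains a nonempty relatively open subset of $\operatorname{cl}S$, and its trace on $S$ is the required set. ∎

**Theorem 5.1.** *Let $(\Omega,\mu)$ be a measure space, let $v_1\ge v_2\ge\dots$ be measurable functions with values in $(0,\infty)$, let $X_0$ be a Banach space, and let $1\le p<\infty$. Let $Y$ be the inductive limit of the weighted Bochner spaces with norms $\|y\|_n=\|v_ny\|_{L_p(\mu;X_0)}$. Then (VP) holds in $Y$. Hence so do the conclusions of Theorem 3.3, for every cone with a bounded base, and of Theorem 4.1.*

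**Proof.** Call a measurable set $\Delta$ *tame* if every quotient $v_n/v_m$ is bounded on it. For tame $\Delta$, the seminorms $y\mapsto\|1_\Delta y\|_n$ are continuous on $Y$. Finite unions of tame sets are tame.

Let $y$ belong to step $k$, so that $\nu=v_k^p\|y(\cdot)\|^p\mu$ is a finite measure. The sets $\bigcap_m\{v_1\le\lambda_mv_m\}$ are tame, and for suitable $\lambda_m$ their complements have arbitrarily small $\nu$-measure. By monotone convergence,
$$\|y\|_n=\sup\{\|1_\Delta y\|_n:\Delta\text{ tame}\}\qquad(y\in Y),$$
where the value $+\infty$ is allowed. Thus $Y$ is Hausdorff and the unit balls of the steps are closed in $Y$. By Lemma 2.1, each bounded set is bounded in a step, and $Y$ is a locally complete (DF)-space.

Let $S$ be nonempty and bounded in step $n$, and put $\beta=\sup_S\|y\|_n^p$. Given $\varepsilon>0$, choose $y_0\in S$ and a tame set $\Delta$ with $\|1_\Delta y_0\|_n^p>\beta-\varepsilon^p$. The set
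$$S'=\{y\in S:\|1_\Delta y\|_n^p>\beta-\varepsilon^p,\ \|1_\Delta(y-y_0)\|_n<\varepsilon\}$$
is relatively open and contains $y_0$. Its members satisfy $\|1_{\Omega\setminus\Delta}\,y\|_n<\varepsilon$, so its diameter in step $n$ is at most $4\varepsilon$. Apply Lemma 5.1(b) and Theorem 3.2. ∎

For $p=\infty$ the answer depends on the weights. Let $a_1\le a_2\le\dots$ be strictly positive functions on a countable set $I$. The co-echelon space $k_\infty$ is the inductive limit of the Banach spaces with unit balls $E_n=\{y\in\mathbb R^I:|y|\le a_n\}$. It is complete [15]. The equivalence of (iv) and (v) below is a form of the known description of metrisability of bounded sets in co-echelon spaces; see Bierstedt and Bonet [16].

**Theorem 5.2.** *Suppose $C\subset k_\infty$ is a cone with a bounded base. The following are equivalent.*

(i) *Every nonempty closed bounded set has a super efficient point.*

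(ii) *Every nonempty closed bounded convex set has a super efficient point.*

(iii) *For every nonempty closed bounded convex set, the functionals attaining their infimum on it are strongly dense.*

(iv) *The bounded sets are metrisable.*

(v) *For every $n$ and every positive sequence $(\lambda_m)$ there is $k$ such that each quotient $a_l/a_n$ is bounded on*
$$J_k=\{i\in I:a_m(i)\le\lambda_ma_n(i)\text{ for all }m\le k\}.$$

**Proof.** Assume (v), and fix $n$. Consider the sets $J_k$, with rational $\lambda_1,\dots,\lambda_k$, on which all quotients $a_l/a_n$ are bounded. They give countably many continuous seminorms $\sup_{J_k}|y|/a_n$, with the value $0$ if $J_k$ is empty.

Given a disc neighbourhood $V$, choose rationals $\lambda_m>0$ with $\lambda_m^{-1}E_m\subset2^{-m-1}V$, and take $k$ from (v). Let $y\in E_n$ satisfy $\sup_{J_k}|y|/a_n\le\lambda_n^{-1}$. Then $1_{J_k}y\in\lambda_n^{-1}E_n$. At each point outside $J_k$ we have $|y|\le a_m/\lambda_m$ for some $m\le k$, so $y-1_{J_k}y\in\sum_{m\le k}\lambda_m^{-1}E_m$. Hence $y\in V$. Since $E_n-E_n=2E_n$, these seminorms define the topology of $E_n$. This proves (iv).

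By Lemma 5.1(a) and Theorems 3.2, 3.3 and 4.1, (iv) implies (i) and (iii). Clearly (i) implies (ii). It remains to show that (ii) and (iii) fail when (v) fails.

Let $n$ and $(\lambda_m)$ violate (v). After rescaling the coordinates, $a_n=1$. For each $k$, some $a_{l(k)}$ is unbounded on $J_k$. Choosing points one at a time, we find pairwise disjoint infinite sets $R_k\subset J_k$ such that $a_{l(k)}$ tends to infinity along $R_k$. Put $R=\bigcup_kR_k$.

The seminorm $N(y)=\limsup_k\sup_{R_k}|y|$ is at most $\lambda_m$ on $E_m$, so it is continuous. Therefore
$$M_0=\{y\in E_n:y=0\text{ outside }R,\ N(y)=0\}$$
is closed, bounded and convex. Choose $g\in\ell_1(R)$ with
$$\sum_{i\in R_k}|g_i|\,a_{l(k)}(i)=\infty\qquad\text{for every }k. \tag{13}$$
On $M_0$, the function $\langle g,\cdot\rangle$ is a uniform limit of continuous functions, so it is continuous. Fix $c\in C\setminus\{0\}$ and put
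$$M=\{y+\langle g,y\rangle c:y\in M_0\}.$$
This set is bounded and convex. It is also closed: along a convergent net in $M$ we may pass to a subnet on which the scalars $\langle g,y\rangle$ converge, and then the points $y$ converge in $M_0$.

Let $f$ be a continuous functional with $f(c)\ne0$, and let $f_i$ be its value at the unit vector with index $i$. Since $f$ is bounded on $E_l$, we have $\sum_i|f_i|a_l(i)<\infty$ for every $l$. For $y\in M_0$, the series $\sum_k1_{R_k}y$ converges to $y$ in step $n$, and the coordinate expansion of $1_{R_k}y$ converges in step $l(k)$. Hence
$$f\bigl(y+\langle g,y\rangle c\bigr)=\sum_{i\in R}\gamma_i\,y(i),\qquad\gamma_i=f_i+f(c)g_i.$$
By (13), $\gamma$ does not vanish identically on any $R_k$. The infimum over $M_0$ is $-\sum_R|\gamma_i|$. A minimiser would satisfy $|y(i)|=1$ whenever $\gamma_i\ne0$, and so $N(y)=1$, which is impossible.

Thus every functional attaining its infimum on $M$ vanishes at $c$, and (iii) fails. By separation, $-c\in\operatorname{cl}\operatorname{cone}(M-y)$ for every $y\in M$, so (ii) fails too. ∎

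**Remark 5.1.** Take the Köthe–Grothendieck weights on $\mathbb N\times\mathbb N$, given by $a_n(k,j)=j$ for $k<n$ and $a_n(k,j)=1$ for $k\ge n$. Condition (v) fails for $n=1$ and $\lambda_m=1$, so existence fails in $k_\infty$.

With $v_n=1/a_n$ and $p=1$, existence holds by Theorem 5.1. In this space the unit vectors $e_{kj}$ form a bounded set, and $e_{kj}\to0$ as $j\to\infty$ for each $k$. Every set $\{(k,j(k)):k\in\mathbb N\}$ is tame, so every diagonal sequence $(e_{k,j(k)})$ is equivalent to the unit vector basis of $\ell_1$. The unit ball of the first step is therefore neither metrisable nor weakly compact in $Y$. Nevertheless, each of its nonempty closed subsets has a super efficient point for every cone with a bounded base.
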